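# Unbiased and Minimax Optimal Sensitivity Analysis for Stopping Thresholds with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar Markov chain is stopped when it reaches a control limit, and the derivative of the expected discounted reward with respect to that limit is to be estimated. Ren, Fu, and Marcus gave an asymptotically unbiased smoothed perturbation analysis (SPA) estimator. We give one that has finite variance and is exactly unbiased at almost every limit. We assume that the transition density can be evaluated and lies below a function with integral at most $\kappa$, where $\kappa\ge1$. We also assume a terminal reward of bounded variation and bounded expected discounted lifetime and running reward. With $N$ replications per limit, the mean absolute error integrated over all limits is at most $42B\sqrt{\kappa/N}$, where $B$ is the scale of the total reward. This bound has no further dependence on the horizon or the discount factor. For a constant density bound, $\kappa\ge4$, and an effective horizon of at least two, we prove a matching lower bound: no estimator with the same expected number of density queries improves the worst-case error by more than a universal factor.

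## 1 INTRODUCTION

A patient with a living donor is examined at regular intervals and must decide when to receive the organ. Waiting earns a reward in each period, and transplantation earns a final reward that depends on the patient's health. A natural rule is to operate once a health score reaches a control limit $\theta$, and such rules are optimal under structural conditions (Alagoz et al. 2004). To tune the rule, or to judge how much its choice matters, one needs the derivative of its value $V(\theta)$.

Ren, Fu, and Marcus (2023) derived an SPA estimator of $V'(\theta)$ from paths truncated at a finite horizon. Their Theorem 5 states that its bias vanishes as the horizon grows. They assume a discount factor below one, continuous nonincreasing rewards, a bounded transition density that is continuous in the current state, and differentiability of $V$. They give no error bound, and they ask how the estimator compares with other methods.

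Exact unbiasedness is known in related settings. SPA for exercise thresholds over a finite horizon is treated by Fu and Hu (1997). Peng et al. (2018) and Lakshtanov (2026) handle discontinuous functions of finitely many inputs with smooth discontinuity surfaces. Closest to our setting, Heidergott and Peng (2023) give sufficient conditions for unbiased gradient estimation when a Markov chain is stopped on entering a parameter-dependent set. The expression of a threshold gradient as an occupation density times a difference of action values appears in Nakhleh and Hou (2022); see also Bhandari and Russo (2024). We know of no horizon-free error bound or minimax rate for the present problem.

This paper supplies both. Let $\kappa$ bound the integral of an envelope of the transition density, let $T$ bound the expected discounted lifetime, and let $B$ be the reward scale (Assumptions 1–3). We prove the following.

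- An SPA estimator using at most $2NT$ expected transitions is exactly unbiased at almost every $\theta$. Neither continuity nor monotonicity is needed, and differentiability is a conclusion. Under local continuity conditions, the estimator is unbiased at a prescribed $\theta$ (Theorem 2).
- Its variance is finite, and its mean absolute error integrated over $\theta$ is at most $42B\sqrt{\kappa/N}$ (Theorem 3). The earlier estimator can have infinite variance on a whole interval (Example 1).
- Suppose the envelope is a constant $M$, $\kappa\ge4$, and $T\ge2$. With $n$ expected density queries per limit, the minimax integrated error has order $B\min\{1,\sqrt{\kappa T/n}\}$. The minimax error at the worst limit has order $MTB\min\{1,\sqrt{T/n}\}$. Our estimator attains both when $n\ge2T$ (Theorem 4).

The estimator is assembled from known devices: random termination in place of discounting (Fox and Glynn 1989), look-ahead density estimation (Henderson and Glynn 2001), and a continuation path from the boundary (Fu and Hu 1997). The main new tool is a reverse Hölder inequality for the records of a Markov chain (Theorem 1), which removes the horizon from the error bound.

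Section 2 describes the model, and Section 3 proves the record inequality. Section 4 constructs and analyzes the estimator. Section 5 contains the example and the lower bounds, and Section 6 concludes.

## 2 PROBLEM SETTING

The *state* $h_k$ lies in $[0,H]$, with larger values meaning worse health. The point $H$ represents death and is absorbing. The model of Ren, Fu, and Marcus (2023) takes this form once their interval of death states is collapsed to its left endpoint.

The *dynamics* under waiting are given by a jointly Borel subprobability density $f(y|x)$ on $[0,H)$. From $x<H$, the next state has density $f(\cdot|x)$, and the missing mass goes to $H$.

The *rewards* are $c(x)$ for waiting one period and $r(x)$ for stopping. Both are Borel, and $c(H)=r(H)=0$. The *discount factor* is $\lambda\in(0,1]$.

Fix an initial state $h_0<H$. The *control limit policy* stops at the first $k$ with $h_k\ge\theta$, and $V(\theta)$ denotes its expected discounted reward. Since $V(\theta)=r(h_0)$ for $\theta\le h_0$, we consider $\theta\in(h_0,H)$.

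We absorb discounting into the dynamics. Let $(X_k)$ be the chain with subprobability density $\lambda f(y|x)$, whose missing mass again goes to $H$. Write $\mathbb P_x$ and $\mathbb E_x$ when $X_0=x<H$, and put
$$\tau_t=\min\{k\ge1:X_k\ge t\},\qquad 0\le t\le H.$$
A path with $k$ transitions among living states receives the extra weight $\lambda^k$. Hence $V(\theta)=Q_\theta(h_0)$, where
$$Q_t(x)=\mathbb E_x\Big[\sum_{k<\tau_t}c(X_k)+r(X_{\tau_t})\Big].$$
Sums over $k$ start at zero.

## 3 CONTROL LIMIT POLICY AND RECORDS

As the control limit increases, the stopping time changes only when the limit passes a record value of the path. This section studies those records. The following assumptions hold throughout the paper.

**Assumption 1** There are a Borel function $m:[0,H)\to(0,\infty)$ and a finite $\kappa\ge1$ such that $f(y|x)\le m(y)$ for all $x,y<H$ and $\int_0^Hm(y)\,dy\le\kappa$.

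**Assumption 2** There is a finite $T$ such that $\mathbb E_x\tau_H\le T$ for all $x<H$.

**Assumption 3** The function $r$ is right-continuous, with total variation $B_r$ on $[0,H]$. With $B_c=\sup_x\mathbb E_x\sum_k|c(X_k)|$, we have $B_c+B_r\le B<\infty$.

The hypotheses of Ren, Fu, and Marcus (2023) imply all three. If $f\le M$, take $\kappa=\max\{1,MH\}$. If $\lambda<1$, take $T=1/(1-\lambda)$. For their rewards, $B_r=r(0)$ and $B_c$ is the largest value of never transplanting, so $B$ can be taken to be at most twice the largest optimal value. Our assumptions also cover undiscounted models with bounded life expectancy.

Put $\mu(dy)=m(y)\,dy$ and $p(x,y)=\lambda f(y|x)/m(y)$. Then $X$ has density $p\le1$ with respect to $\mu$, and $\mu$ has mass at most $\kappa$. Integrals without limits are over $[0,H)$. Define
$$\rho_x(t)=\mathbb E_x\sum_{k<\tau_t}p(X_k,t)\le T.$$

**Definition 1** A time $k\ge1$ is a *record time* if $X_k<H$ and $X_k>X_i$ for all $1\le i<k$. Let $R_1<R_2<\cdots$ be the record times, $Y_j=X_{R_j}$ the *record values*, and $Z_j=X_{R_j-1}$ the preceding states. The *excursion* $e_j$ is the path from time $R_j$ to the next record time, or to $\tau_H$ if there is none, with both endpoints included.

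Almost surely there are finitely many records and no ties among living states.

**Lemma 1** For every nonnegative Borel function $F$,
$$\mathbb E_x\sum_jF(Z_j,Y_j)=\int\mathbb E_x\Big[\sum_{k<\tau_t}p(X_k,t)F(X_k,t)\Big]\mu(dt).\tag{1}$$
For every nonnegative Borel function $\Psi$ of a finite path and every $z\le H$,
$$\mathbb E_x\sum_{j:Y_j<z}\Psi(e_j)=\int_0^z\rho_x(t)\,\mathbb E_t\Psi(X_0,\dots,X_{\tau_t})\,\mu(dt).\tag{2}$$

*Proof.* If $X_{k+1}=t<H$, then $k+1$ is a record time exactly when $X_1,\dots,X_k<t$, that is, when $k<\tau_t$. Conditioning on $X_0,\dots,X_k$ and summing over $k$ gives (1).

By the strong Markov property and the absence of ties, the law of $e_j$ given the past and $Y_j=t$ is that of $(X_0,\dots,X_{\tau_t})$ under $\mathbb P_t$. Thus (2) follows from (1). ∎

In particular, $\rho_x$ is the intensity of record values with respect to $\mu$. For a bounded Borel function $\varphi\ge0$, set
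$$u_t(x)=\mathbb E_x\sum_{k<\tau_t}\varphi(X_k),\qquad a(t)=u_t(t).$$
So $a(t)$ is the expected amount of $\varphi$ collected on an excursion from a record at $t$. Decomposing at the first step, and then into excursions by (2), gives
$$u_t(x)=\varphi(x)+\int_0^tp(x,y)u_t(y)\,\mu(dy),\tag{3}$$
$$u_t(x)=\varphi(x)+\int_0^t\rho_x(s)a(s)\,\mu(ds).\tag{4}$$

**Theorem 1** Under Assumptions 1 and 2, for every bounded Borel $\varphi\ge0$, every $x<H$, and every $z\in(0,H]$,
$$\int_0^z\rho_x\sqrt a\,d\mu\le26\Big(\kappa\int_0^z\rho_x\,a\,d\mu\Big)^{1/2}\le26\sqrt{\kappa\,u_z(x)}.$$

*Proof.* The second inequality follows from (4). For the first, write $\rho=\rho_x$ and
$$J=\int_0^z\rho\sqrt a\,d\mu,\qquad U=\int_0^z\rho\,a\,d\mu,\qquad S=\sqrt{\kappa U}.$$
These quantities are finite. If $S=0$ then $J=0$, so assume $S>0$.

*Step 1: distribute the record intensity over states.* Let $\Gamma_t=\{y<t:\rho_y(t)>\rho(t)/2\}$ and
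$$w(t,y)=\mathbf 1\{y\in\Gamma_t\}\,\mathbb E_x\sum_{k<\tau_t}p(X_k,t)p(X_k,y).$$
Since $p\le1$ and $\int p(\cdot,y)\,\mu(dy)\le1$,
$$w(t,y)\le2\rho_y(t)\mathbf 1\{y<t\},\qquad\int w(t,y)\,\mu(dy)\le\rho(t).\tag{5}$$

Let $\sigma=\min\{k\ge1:X_k\notin\Gamma_t\}$, so that $\sigma\le\tau_t$. Split the sum defining $\rho(t)$ into three parts.

- The terms with $k<\sigma-1$ have $X_{k+1}\in\Gamma_t$. Their expected sum is at most $\int w(t,y)\,\mu(dy)$.
- The term with $k=\sigma-1$ is at most $1$.
- Terms with $k\ge\sigma$ occur only if $X_\sigma<t$. Their sum then has conditional expectation $\rho_{X_\sigma}(t)\le\rho(t)/2$.

It follows that $\rho(t)\le2+2\int w(t,y)\,\mu(dy)$. The first term on the right may be replaced by $\min\{2,\rho(t)\}$, which is at most $\sqrt{2\rho(t)}$. Multiplying by $\sqrt{a(t)}$, integrating, and applying Cauchy–Schwarz gives
$$J\le\sqrt2\,S+2I,\qquad I:=\int_0^z\!\!\int w(t,y)\sqrt{a(t)}\,\mu(dy)\,\mu(dt).\tag{6}$$

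*Step 2: introduce a potential.* Define $b(t,y)=\int_0^tw(s,y)a(s)\,\mu(ds)$, which is absolutely continuous and nondecreasing in $t$. By (4), (5), and Cauchy–Schwarz,
$$b(t,y)\le2u_t(y)\mathbf 1\{y<t\},\qquad\int\sqrt{b(z,y)}\,\mu(dy)\le S.\tag{7}$$
For fixed $y$, we have $wa=0$ almost everywhere on $\{t:b(t,y)=0\}$. Also,
$$\int_0^z\frac{w(t,y)a(t)}{\sqrt{b(t,y)}}\,\mathbf 1\{b(t,y)>0\}\,\mu(dt)=2\sqrt{b(z,y)}.$$
Another application of Cauchy–Schwarz therefore gives
$$I^2\le2SW,\qquad W:=\int_0^z\!\!\int w(t,y)\sqrt{b(t,y)}\,\mu(dy)\,\mu(dt).\tag{8}$$

*Step 3: move back by one record.* Dropping the indicator in $w$ and using (1),
$$W\le\mathbb E_x\sum_{j:Y_j<z}\int p(Z_j,y)\sqrt{b(Y_j,y)}\,\mu(dy).$$
Put $Y_0=0$. Since $p\le1$ and $b$ is nondecreasing in its first argument, telescoping gives, for every $y$,
$$\sum_{j:Y_j<z}p(Z_j,y)\Big(\sqrt{b(Y_j,y)}-\sqrt{b(Y_{j-1},y)}\Big)\le\sqrt{b(z,y)}.$$
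Moreover, (7), Jensen's inequality, and (3) give
$$\int p(x',y)\sqrt{b(s,y)}\,\mu(dy)\le\sqrt{2u_s(x')}$$
for all $x',s<H$. Since $b(0,y)=0$, we obtain
$$W\le S+\sqrt2\;\mathbb E_x\sum_{j\ge2:\,Y_j<z}\sqrt{u_{Y_{j-1}}(Z_j)}.\tag{9}$$

*Step 4: close the inequality.* By (3), the process $u_s(X_k)\mathbf 1\{k<\tau_s\}$ is a nonnegative supermartingale under $\mathbb P_s$, with initial value $a(s)$. By Ville's maximal inequality, its maximum exceeds $v^2$ with probability at most $a(s)/v^2$. Hence
$$\mathbb E_s\max_{k<\tau_s}\sqrt{u_s(X_k)}\le\int_0^\infty\min\{1,a(s)/v^2\}\,dv=2\sqrt{a(s)}.$$
The state $Z_j$ is a nonterminal state of the excursion $e_{j-1}$, which starts at $Y_{j-1}$. Applying (2) to the maximum above, we see that the expectation in (9) is at most $2J$.

Thus $W\le S+2\sqrt2J$. By (6) and (8), the ratio $\gamma=J/S$ satisfies
$$\gamma\le\sqrt2+2\big(2+4\sqrt2\,\gamma\big)^{1/2}.$$
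This forces $\gamma\le9\sqrt2+\sqrt{168}<26$. ∎

Cauchy–Schwarz alone would give a bound with the expected number of records in place of $\kappa$. That number grows without bound with the horizon, even for independent uniform states. Theorem 1 says that the expected excursion sizes are so unequal that, in effect, only order $\kappa$ of them matter.

## 4 SMOOTHED PERTURBATION ANALYSIS (SPA) ESTIMATOR

For a finite path $e=(x_0,\dots,x_\ell)$, define the gain from postponing the stop from its start to its end:
$$g(e)=\sum_{k<\ell}c(x_k)+r(x_\ell)-r(x_0).$$
One replication consists of two independent paths of the chain $X$, each run until its own time $\tau_\theta$.

- The *nominal path* starts at $h_0$ and returns $L(\theta)=\sum_{k<\tau_\theta}\lambda f(\theta|X_k)$.
- The *continuation path* starts at $\theta$ and returns $G(\theta)=g(X_0,\dots,X_{\tau_\theta})$.

From $N$ independent replications, form
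$$D_N(\theta)=\Big(\frac1N\sum_{i=1}^NL_i(\theta)\Big)\Big(\frac1N\sum_{i=1}^NG_i(\theta)\Big).\tag{10}$$
This takes at most $2NT$ transitions in expectation.

The estimator of Ren, Fu, and Marcus (2023) uses a hazard rate at the last step of the nominal path, whereas $L$ adds densities over all steps. Note also that the two factors in (10) are averaged before they are multiplied. Our proof of the sharp dependence on $\kappa$ uses this.

Write
$$A(t)=\mathbb EG(t),\qquad\alpha(t)=\mathbb E|G(t)|,\qquad\beta(t)=\big(\mathbb EG(t)^2\big)^{1/2}.$$

**Theorem 2** Under Assumptions 1–3, $V$ is absolutely continuous on $(h_0,H)$, $\int_{h_0}^H|V'(\theta)|\,d\theta\le B$, and
$$\mathbb ED_N(\theta)=V'(\theta)\tag{11}$$
for almost every $\theta\in(h_0,H)$. Moreover, $V'(\theta)$ exists and (11) holds at every $\theta\in(h_0,H)$ that satisfies these conditions:

1. $m$ is bounded near $\theta$, the rewards $c$ and $r$ are continuous at $\theta$, and $f(y|\cdot)$ is continuous at $\theta$ for almost every $y$.
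2. $f(\cdot|x)$ is continuous at $\theta$ for $x=h_0$ and for almost every $x$.

*Proof.* The endpoints of successive excursions increase, so $\sum_j|g(e_j)|\le\sum_k|c(X_k)|+B_r$. By (2),
$$\int\rho_x\,\alpha\,d\mu\le B\qquad\text{for every }x<H.\tag{12}$$
Telescoping along the path gives
$$\sum_{k<\tau_\theta}c(X_k)+r(X_{\tau_\theta})=c(X_0)+r(X_1)+\sum_{j:Y_j<\theta}g(e_j).$$
Apply (2) to the positive and negative parts of $g$. This yields
$$V(\theta)=Q_0(h_0)+\int_0^\theta m(t)\rho_{h_0}(t)A(t)\,dt.$$
Since $\mathbb EL(t)=m(t)\rho_{h_0}(t)$, the integrand equals $\mathbb ED_N(t)$ by independence. Together with (12), this proves the first assertion.

For the second, it suffices to show that $\mathbb EL$ and $A$ are continuous at $\theta$. From any initial state, the path is almost surely absorbed in finite time and has $X_k\ne\theta$ for all $k\ge1$. So $\tau_t=\tau_\theta$ for all $t$ close enough to $\theta$. Condition 2 then gives $L(t)\to L(\theta)$ almost surely. Near $\theta$, $L(t)$ is bounded by a constant times $\tau_H$, and hence $\mathbb EL(t)\to\mathbb EL(\theta)$.

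Similarly, $Q_t(y)\to Q_\theta(y)$ for every $y$, with dominating variable $\sum_k|c(X_k)|+B_r$. Finally,
$$A(t)=c(t)-r(t)+\lambda\int f(y|t)\big[Q_t(y)\mathbf 1\{y<t\}+r(y)\mathbf 1\{y\ge t\}\big]\,dy.$$
The integrand is bounded in absolute value by $Bm(y)$. Condition 1 and dominated convergence give $A(t)\to A(\theta)$. ∎

Condition 1 follows from the hypotheses of Ren, Fu, and Marcus (2023). Condition 2 selects a version of the density. Some such condition is needed at a prescribed $\theta$, for their estimator as well as ours, because the values $f(\theta|x)$ can be changed without changing the model.

We next show that (12) has an analogue for the root mean square gain.

**Lemma 2** We have $\alpha\le B$ and $\beta\le\sqrt2B$. For every $x<H$,
$$\int\rho_x\,\beta\,d\mu\le37B\sqrt\kappa.\tag{13}$$

*Proof.* For $\varphi\ge0$, expanding the square and using the Markov property gives the standard Kac moment bound
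$$\mathbb E_x\Big(\sum_{k<\tau_t}\varphi(X_k)\Big)^2\le2\,\mathbb E_x\sum_{k<\tau_t}\varphi(X_k)u_t(X_k)\le2u_t(x)\sup_yu_t(y).\tag{14}$$
Let $a_c(t)=\mathbb E_t\sum_{k<\tau_t}|c(X_k)|\le B_c$. Let $\nu$ be the total variation measure of $r$ on $(0,H]$, which has mass $B_r$. Then
$$|G(t)|\le\sum_{k<\tau_t}|c(X_k)|+\int_{(t,H]}\mathbf 1\{X_{\tau_t}\ge z\}\,\nu(dz),$$
so $\alpha\le B$. By (14) and Minkowski's integral inequality,
$$\beta(t)\le\sqrt{2B_c\,a_c(t)}+\int_{(t,H]}\sqrt{\mathbb P_t(X_{\tau_t}\ge z)}\,\nu(dz).\tag{15}$$
In particular, $\beta\le\sqrt2B$.

Theorem 1 with $\varphi=|c|$ and $z=H$ gives $\int\rho_x\sqrt{a_c}\,d\mu\le26\sqrt{\kappa B_c}$.

Now fix $z\in(0,H]$ and take $\varphi(y)=\mathbb P_y(X_1\ge z)$. For $t\le z$,
$$u_t(y)=\sum_k\mathbb P_y(k<\tau_t,\ X_{k+1}\ge z)=\mathbb P_y(X_{\tau_t}\ge z).$$
Thus $u_z(x)=1$, and Theorem 1 gives
$$\int_0^z\rho_x(t)\sqrt{\mathbb P_t(X_{\tau_t}\ge z)}\,\mu(dt)\le26\sqrt\kappa.$$
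Integrating (15) against $\rho_x\,d\mu$ and using Tonelli's theorem, we obtain
$$\int\rho_x\,\beta\,d\mu\le26\sqrt\kappa\,(\sqrt2B_c+B_r)\le37B\sqrt\kappa.\qquad∎$$

**Theorem 3** Under Assumptions 1–3, the following bounds hold for every $N\ge1$:
$$\sqrt{\operatorname{Var}D_N(\theta)}\le\frac{2m(\theta)TB}{\sqrt N}\qquad\text{for every }\theta\in(h_0,H),\tag{16}$$
$$\int_{h_0}^H\sqrt{\operatorname{Var}D_N(\theta)}\,d\theta\le39B\sqrt{\frac\kappa N}+54B\,\frac\kappa N,\tag{17}$$
$$\int_{h_0}^H\mathbb E\big|D_N(\theta)-V'(\theta)\big|\,d\theta\le B\min\Big\{2,\ 42\sqrt{\frac\kappa N}\Big\}.\tag{18}$$

*Proof.* Write $\rho=\rho_{h_0}$. The two factors in (10) are independent, so
$$\operatorname{Var}D_N=\frac{A^2\operatorname{Var}L+(\mathbb EL)^2\operatorname{Var}G}{N}+\frac{\operatorname{Var}L\,\operatorname{Var}G}{N^2}.\tag{19}$$
Applying (14) with $\varphi=p(\cdot,t)$ gives
$$\mathbb EL(t)^2\le2m(t)^2\rho(t)\sup_x\rho_x(t)\le2m(t)^2T^2.\tag{20}$$
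The right side of (19) is at most $\beta^2\,\mathbb EL^2/N$, which proves (16).

For (17), define $\rho^*(t)=1+\int\rho_y(t)\,\mu(dy)$. Equation (3) with $\varphi=p(\cdot,t)$ shows that $\sup_x\rho_x(t)\le\rho^*(t)$. Integrate (12) and (13) over the initial state, and use $\alpha\le B$, $\beta\le\sqrt2B$, and $\kappa\ge1$. This gives
$$\int\rho^*\alpha\,d\mu\le2B\kappa,\qquad\int\rho^*\beta\,d\mu\le\sqrt2B\kappa+37B\kappa^{3/2}\le39B\kappa^{3/2}.$$
By (19) and (20),
$$\frac{\sqrt{\operatorname{Var}D_N}}{m}\le\frac{\alpha\sqrt{2\rho\rho^*}+\rho\beta}{\sqrt N}+\frac{\beta\sqrt{2\rho\rho^*}}{N}.$$
We integrate this against $\mu$. The term $\rho\beta$ is covered by (13). For the other two, Cauchy–Schwarz gives
$$\int\alpha\sqrt{2\rho\rho^*}\,d\mu\le(2\cdot B\cdot2B\kappa)^{1/2}=2B\sqrt\kappa,$$
$$\int\beta\sqrt{2\rho\rho^*}\,d\mu\le\big(2\cdot37B\kappa^{1/2}\cdot39B\kappa^{3/2}\big)^{1/2}\le54B\kappa.$$
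This proves (17).

Finally, $\mathbb E|D_N|\le m\rho\alpha$. By (12) and Theorem 2, the left side of (18) is therefore at most $2B$. This proves (18) when $\sqrt{\kappa/N}\ge1/20$. Otherwise, (11) and (17) bound it by $(39+54/20)B\sqrt{\kappa/N}$. ∎

Thus order $\kappa/\varepsilon^2$ replications per limit give integrated error $\varepsilon B$, however long the patient may wait. Integrating the pointwise bound (16) would give only $2\kappa TB/\sqrt N$, which is larger by a factor of order $T\sqrt\kappa$.

## 5 EXAMPLES AND LOWER BOUNDS

We first show that the earlier estimator satisfies no variance bound like (16) or (17).

**Example 1** Let $\psi$ be a continuous probability density on $\mathbb R$ that is positive exactly on $(0,1)$, with $\psi(1-v)=1/\log(1/v)$ for small $v>0$. Write $\bar\psi(s)=\int_s^\infty\psi$. Take
$$H=6,\quad h_0=0,\quad\lambda<1,\quad f(y|x)=\psi(y-x),\quad c=0,\quad r(y)=\min\{1,6-y\}.$$
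The density is bounded and continuous, and the rewards are continuous and nonincreasing.

Fix $\theta\in(1,2)$ and a truncation horizon of at least three. When the nominal path stops at period two, the estimator of Ren, Fu, and Marcus (2023) has absolute value
$$\lambda^2(1-\lambda)\,\frac{\psi(\theta-h_1)}{\bar\psi(\theta-h_1)}.$$
Its second moment is therefore at least
$$\lambda^4(1-\lambda)^2\int_{\theta-1}^1\psi(x)\,\frac{\psi(\theta-x)^2}{\bar\psi(\theta-x)}\,dx.$$
Put $x=\theta-1+v$. For small $v$, we have $\bar\psi(1-v)\le v\,\psi(1-v)$, so the integrand is at least a positive constant times $1/(v\log(1/v))$. The integral diverges, and the variance is infinite for every $\theta\in(1,2)$. At each of these limits, $D_N(\theta)$ is unbiased with finite variance.

We now compare $D_N$ with arbitrary estimators. Fix $M,H,T,B$, put $\kappa=MH$, and let $\mathcal M$ be the class of models satisfying Assumptions 1–3 with $m\equiv M$.

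**Definition 2** An *$n$-query estimator* $\hat D$ is a measurable, possibly randomized procedure that is given $\theta$ and all model data except $f$. It selects states $x$ adaptively and is shown the entire function $f(\cdot|x)$ for each. Its expected number of queries is at most $n$, for every $\theta$ and every model in $\mathcal M$.

One query is enough to simulate a transition and evaluate its density. The procedure may be biased, and it has a separate budget for each $\theta$. Define the minimax errors
$$\mathcal R_1(n)=\inf_{\hat D}\sup_{\mathcal M}\int_{h_0}^H\mathbb E|\hat D(\theta)-V'(\theta)|\,d\theta,$$
$$\mathcal R_\infty(n)=\inf_{\hat D}\sup_{\mathcal M}\ \operatorname*{ess\,sup}_{h_0<\theta<H}\ \mathbb E|\hat D(\theta)-V'(\theta)|.$$

**Theorem 4** If $\kappa\ge4$, $T\ge2$, and $n\ge1$, then
$$\mathcal R_1(n)\asymp B\min\Big\{1,\sqrt{\frac{\kappa T}{n}}\Big\},\qquad\mathcal R_\infty(n)\asymp MTB\min\Big\{1,\sqrt{\frac Tn}\Big\},$$
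where $\asymp$ denotes bounds in both directions with universal constants. For $n\ge2T$, the estimator $D_N$ with $N=\lfloor n/(2T)\rfloor$ attains both rates. The lower bounds hold even among models with $\lambda<1$, continuous nonincreasing nonnegative rewards, and $f(y|x)$ continuous in $x$.

*Proof.* If $n\ge2T$, then $D_N$ is an $n$-query estimator and $N\ge n/(4T)$. The upper bounds follow from Theorems 2 and 3. If $n<2T$, the zero estimator suffices, because $\int|V'|\le B$ and $|V'|\le MTB$ almost everywhere.

For the lower bounds we use Assouad's method (see Tsybakov 2009). Rescaling the state leaves $\mathcal R_1$ and $\mathcal R_\infty/M$ unchanged, so assume $M=1$ and $H=\kappa$.

*Step 1: the models.* Take $h_0=0$, $\lambda=1-1/T$, $c=0$, and $r(y)=B\min\{1,\kappa-y\}$. Fix an integer $d$ with $1\le d\le\lfloor\kappa\rfloor-3$. Put $I_0=[0,1)$ and $I_i=[i+1,i+2)$ for $1\le i\le d$. On all these intervals, $r=B$.

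Divide $[0,1/2)$ into $K$ equal cells, and give cell $j$ a label $\xi_j\in\{0,\dots,d\}$. Let $\Lambda$ be the piecewise linear function that equals $0$ at the cell endpoints and $1$ at their midpoints. Define
$$f(\cdot|x)=\begin{cases}(1-\Lambda(x))\mathbf 1_{I_0}+\Lambda(x)\mathbf 1_{I_{\xi_j}},&x\text{ in cell }j,\\ \min\{1,(2-x)_+\}\,\mathbf 1_{I_0},&x\ge1/2.\end{cases}$$
Every such model lies in $\mathcal M$ and has the additional properties stated in the theorem.

Let $q_i$ be the fraction of cells labeled $i$, and put $s=\sum_{i\ge1}q_i$. From a uniform point of $I_0$, the chain $(h_k)$ moves to a uniform point of $I_i$ with probability $q_i/4$, for each $i\ge1$. Otherwise it moves to a new uniform point of $I_0$. A patient who waits in $I_i$, $i\ge1$, dies at the next step.

For $\theta\ge2$, it follows that
$$V(\theta)=B\sum_{k\ge2}\lambda^k(1-s/4)^{k-2}\sum_{i\ge1}\frac{q_i}{4}\,\big|I_i\cap[\theta,H)\big|.$$
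Write $V'(\theta)=-BF_\theta(q)$. In the interior of $I_i$, $i\ge1$, we get
$$F_\theta(q)=\frac{\lambda^2q_i}{4/T+\lambda s}.\tag{21}$$

For $\theta\in(\lambda,1)\subset(1/2,1)$, the probability that $h_1,\dots,h_k<\theta$ is $\theta(\theta-s/4)^{k-1}$. Setting $v=1+\lambda s/4$, we get
$$V(\theta)=B\Big[1-\frac1T\Big(1+\frac{\lambda\theta}{v-\lambda\theta}\Big)\Big],\qquad F_\theta(q)=\frac{\lambda v}{T(v-\lambda\theta)^2}.\tag{22}$$

*Step 2: neighboring label distributions are hard to distinguish.* Let
$$\varepsilon=\min\{1,\sqrt{dT/n}\},\qquad\eta=\frac{\varepsilon}{4dT}.$$
For $\omega\in\{0,1\}^d$, draw the labels independently from the distribution $q^\omega$ given by $q_i^\omega=(1+\varepsilon\omega_i)/(4dT)$ for $i\ge1$. Then $\sum_{i\ge1}q_i^\omega\le1/(2T)$ and $q_0^\omega\ge3/4$.

If $\omega$ and $\omega'$ differ in one coordinate, bounding relative entropy by the chi-squared divergence gives
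$$\mathrm{KL}(q^\omega\|q^{\omega'})\le\eta^2\,(4dT+4/3)\le\frac{\varepsilon^2}{2dT}.$$

Fix an $n$-query estimator and a limit $\theta$. Its output is determined by its internal randomness and the labels of the cells it queries. Each query reveals at most one new label, whose conditional law is $q^\omega$. By the chain rule, the relative entropy between the two laws of these observations is at most $n\varepsilon^2/(2dT)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Consequently,
$$\mathbb E_\omega\big|\hat D+BF_\theta(q^\omega)\big|+\mathbb E_{\omega'}\big|\hat D+BF_\theta(q^{\omega'})\big|\ge\frac B2\,\big|F_\theta(q^\omega)-F_\theta(q^{\omega'})\big|.\tag{23}$$

This holds for every $K$. For fixed $T$ and $d$, the functions (21) and (22) are Lipschitz in $q$, uniformly in $\theta$. The empirical fractions $q$ converge to $q^\omega$ in mean as $K\to\infty$. So on the left side of (23), we may replace the two targets by the true derivatives of the realized models, with an error that vanishes uniformly in $\theta$.

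*Step 3: the integrated error.* Take $d=\lfloor\kappa\rfloor-3\ge\kappa/5$. For $s\le1/(2T)$ and $\theta$ in the interior of $I_i$, (21) gives
$$\frac{\partial F_\theta}{\partial q_i}=\frac{\lambda^2\big(4/T+\lambda(s-q_i)\big)}{(4/T+\lambda s)^2}\ge\frac{4T}{81}.$$
Changing $\omega_i$ therefore changes $F_\theta(q^\omega)$ by at least $\varepsilon/(81d)$. Average (23) over $\omega$, integrate over $I_i$, and sum over $i$. The worst-case error is at least the average error, so letting $K\to\infty$ yields
$$\mathcal R_1(n)\ge\frac{B\varepsilon}{324}\ge\frac{B}{725}\min\Big\{1,\sqrt{\frac{\kappa T}{n}}\Big\}.$$

*Step 4: the error at the worst limit.* Take $d=1$. For $\theta\in(\lambda,1)$ and $s\le1/(2T)$, we have $v-\lambda\theta\le17/(8T)$. Then (22) gives
$$-\frac{\partial F_\theta}{\partial s}=\frac{\lambda^2(v+\lambda\theta)}{4T(v-\lambda\theta)^3}\ge\frac{T^2}{160}.$$
The two values of $F_\theta(q^\omega)$ thus differ by at least $\varepsilon T/640$. Averaging (23) over $\theta\in(\lambda,1)$ and letting $K\to\infty$ yields
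$$\mathcal R_\infty(n)\ge\frac{TB}{2560}\min\Big\{1,\sqrt{\frac Tn}\Big\}.\qquad∎$$

Theorem 4 gives a worst-case answer to the comparison question of Ren, Fu, and Marcus (2023). On $\mathcal M$, no finite difference, likelihood ratio, or measure-valued estimator that accesses the kernel through such queries improves on (10) by more than a constant factor. The theorem also shows that the factor $T$ in (16) cannot be removed. The horizon-free bound is available for the integrated error, but not uniformly over limits.

## 6 SUMMARY AND FUTURE RESEARCH

For scalar stopping problems satisfying Assumptions 1–3, we constructed an SPA estimator that has finite variance and is exactly unbiased at almost every control limit. A record inequality shows that its integrated error, relative to the reward scale, is bounded independently of the horizon. For bounded densities with $\kappa\ge4$ and $T\ge2$, it is minimax optimal up to universal constants, both for the integrated error and at the worst limit.

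Three questions remain open here. Our budget is counted separately for each limit, and we do not know whether one shared set of paths can achieve the same rate. The models in the lower bound need not have the increasing failure rate property, so better rates may be possible under that assumption. Finally, the record argument uses a scalar state, and an extension would be needed to cover organ quality that changes over time.
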